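# Local Minima of the Maximum Likelihood Network Localization Problem Are Near-Optimal in a Dimension Independent of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of locating $N$ points in $\mathbb R^n$ from positive noisy measurements of all their pairwise ranges, using the maximum likelihood (ML) criterion with equal weights. The objective, also known as raw stress, is nonconvex and nonsmooth, and it has nonglobal local minima even for exact data. We let the points move in $\mathbb R^p$ with $p\ge Cn^8\varepsilon^{-12}$, where $C$ is an absolute constant and $0<\varepsilon\le1$. We prove that every second-order stationary point then has value at most $1+\varepsilon$ times the global optimal value in $\mathbb R^n$. The dimension $p$ does not depend on the number of points, their geometry or the noise, and there is no additive error. For exact data, every local minimizer therefore recovers the true configuration. We also show that a damped fixed point scheme converges to such a point from almost every starting point.

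**Key words:** Network localization, maximum likelihood, raw stress, nonsmooth and nonconvex minimization, fixed point methods, second-order optimality conditions.

## 1 Introduction

### 1.1 The Network Localization Problem

Beck, Teboulle and Chikishev [5] studied the localization of one source from noisy ranges $d_j$ to sensors $a_j$, by minimizing $\sum_j(\|x-a_j\|-d_j)^2$. They proved convergence of two iterative schemes to stationary points. Their experiments suggested that such schemes can, in practice, solve the problem globally. They also noted that their problem is a special case of network localization, in which many positions are unknown.

This paper asks when local minimization suffices for a network. Let $z_1,\dots,z_N\in\mathbb R^n$ be unknown, and suppose that for every pair we observe

$$d_{ij}=\|z_i-z_j\|+\epsilon_{ij}>0,\qquad 1\le i<j\le N. \tag{1.1}$$

**The Network Localization Problem:** Given the numbers $d_{ij}$, estimate the configuration up to a rigid motion.

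Sensors with known positions may be included among the points, with their mutual distances as measurements. They are not held fixed during the minimization.

### 1.2 The Maximum Likelihood Criterion and Its Local Minima

For independent Gaussian errors of equal variance, the ML estimate solves the following problem with $p=n$:

$$(\mathrm{ML}_p):\qquad f_p^*=\min_{X\in\mathbb R^{N\times p}}\Big\{f(X)\equiv\sum_{i<j}\big(\|x_i-x_j\|-d_{ij}\big)^2\Big\}. \tag{1.2}$$

The function $f$ is Kruskal's raw stress [15], the basic objective of multidimensional scaling. The standard fixed point (SFP) scheme of [5] is the one-point counterpart of the SMACOF iteration [10] for (1.2).

For $p=n$ there are nonglobal local minima [20]. A common remedy is to take $p>n$. All local minima are global when $p\ge N-1$ (see [12]), but the problem then has about $N^2$ variables.

More is known for the least squares criterion in the squared ranges, $\sum_{i<j}(\|x_i-x_j\|^2-d_{ij}^2)^2$. For complete and exact data, Criscitiello, McRae, Rebjock and Boumal [9] proved that all its second-order stationary points are optimal when $p$ is of order $n+\sqrt{nN}$. Criscitiello [8] lowered this to $2(n+1)$, and Yan and Zhao [21] to $n+1$. These proofs use the algebraic structure of the squared criterion, which, as emphasized in [5], lacks the statistical meaning of (1.2). For weighted versions of (1.2), the approximation algorithms of [3, 4, 13] have additive errors and are not local methods.

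Our main result, Theorem 4.1, states that for arbitrary positive data and $0<\varepsilon\le1$,

$$p\ge Cn^8\varepsilon^{-12}\quad\Longrightarrow\quad f(X)\le(1+\varepsilon)f_n^*$$

at every second-order stationary point $X$ of $(\mathrm{ML}_p)$. In particular, one fixed dimension removes all nonglobal local minima for all planar and spatial networks with complete exact data.

The constant and the exponents are not optimized, so the bound is not a practical rule for choosing $p$. The point $X$ lies in $\mathbb R^p$, and for noisy data we do not claim to solve $(\mathrm{ML}_n)$ itself.

As in [9, 18], we test the Hessian on a family of directions built from a competing configuration. The main work is to correct these directions so that the error is proportional to the objective values, however degenerate the geometry is.

### 1.3 Paper Layout

Section 2 derives the optimality conditions and rewrites them with bounded coefficients. Section 3 develops the matrix inequalities that we need. Section 4 constructs the test directions and proves the main theorem. Section 5 analyzes the damped SFP scheme.

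### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\circ$ for the entrywise product, $\delta_i$ for the standard unit vectors and $\mathbf 1$ for the vector of ones. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

The rows of a matrix $Y$ are $y_i^T$, its $g$th column is $Y^{(g)}$, and $Y_I$ consists of the columns in $I$. For a pair $e=\{i,j\}$ with $i<j$, put $c_e=\delta_i-\delta_j$ and $y_e=y_i-y_j$. For symmetric $A$, put $A[Y]=\operatorname{Tr}(Y^TAY)$ and $|A|=(A^2)^{1/2}$.

The matrix square root is monotone for the semidefinite order $\preceq$. Consequently, for any principal block and any $A_1,\dots,A_m\succeq0$,

$$|A|_{\mathcal I\mathcal I}\preceq\big((A^2)_{\mathcal I\mathcal I}\big)^{1/2},\qquad \sum_{g=1}^mA_g\preceq\sqrt m\Big(\sum_{g=1}^mA_g^2\Big)^{1/2}. \tag{1.3}$$

## 2 Optimality Conditions

### 2.1 Second-Order Stationary Points

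We call $X$ *second-order stationary* if its rows are distinct, $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. The following fact is due to de Leeuw [11]; compare [5, Lemma 2.5].

**Lemma 2.1** *Every local minimizer of $f$ is second-order stationary.*

**Proof.** The directional derivatives satisfy
$$f'(X;V)+f'(X;-V)=-4\sum_{e:\,x_e=0}d_e\|v_e\|.$$
If two rows coincide, there is therefore a descent direction. Otherwise $f$ is smooth near $X$, and the usual necessary conditions apply. □

For $X$ with distinct rows, define

$$r_e=\|x_e\|,\qquad u_e=x_e/r_e,\qquad q_e=d_e/r_e,\qquad S=\sum_e(1-q_e)c_ec_e^T.$$

Differentiation shows that $X$ is second-order stationary exactly when

$$SX=0,\qquad S[V]+\sum_eq_e(u_e^Tv_e)^2\ge0\quad\text{for all }V\in\mathbb R^{N\times p}. \tag{2.1}$$

In the terminology of rigidity theory [7], $S$ is an equilibrium stress matrix.

**Example 2.1** (cf. [20]) Let the data be the distances of a unit square, and let $p=2$. Take for $X$ a rectangle with aspect ratio $\sqrt2$ and diagonal $(1+\sqrt3)/2$, whose long sides are the pairs with $d_e=\sqrt2$. Then $q_e=3-\sqrt3$ on all four sides, and $S=-(2-\sqrt3)ww^T$ with $w=(1,-1,1,-1)^T$ in cyclic order. Every $V$ is an affine image of $X$ plus a term $wy^T$, and the form in (2.1) is at least $8(\sqrt3-1)\|y\|^2$. Thus $X$ is second-order stationary although $f(X)>0=f_2^*$.

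### 2.2 Short Pairs and an Auxiliary Quadratic Form

From here to the end of the proof of Theorem 4.1, we fix a second-order stationary point $X\in\mathbb R^{N\times p}$ and an arbitrary $Z\in\mathbb R^{N\times n}$. There is nothing to prove if $f(X)=0$. We may therefore rescale $X$, $Z$ and the data so that

$$f(X)+f(Z)=1. \tag{2.2}$$

Write $z_e=s_eu'_e$ with $s_e\ge0$ and $\|u'_e\|=1$, and put

$$\rho_e=(r_e^2+s_e^2)^{1/2},\qquad h_e=d_e+r_e,\qquad \alpha_e=d_e/h_e,\qquad\beta_e=r_e/h_e.$$

Call $e$ *short* if $\max\{d_e,s_e\}>2r_e$, and let $\mathcal B$ be the set of short pairs. Outside $\mathcal B$ we have $q_e\le2$ and $\rho_e^2\le5r_e^2$.

The numbers $\eta_e=|r_e-d_e|+|s_e-d_e|$ satisfy $\sum_e\eta_e^2\le2$. For a short pair, $r_e\le\eta_e$ and $d_e,s_e\le2\eta_e$. Hence

$$\sum_e(r_e-s_e)^2\le2,\qquad\sum_{e\in\mathcal B}(h_e^2+\rho_e^2)\le28. \tag{2.3}$$

The coefficient $q_e$ of a short pair can be very large. We avoid it by treating the direction $u_e$ as a separate variable, as in the auxiliary function of [5, Section 2.2] and in [17].

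Let $\hat V$ denote a matrix with rows $v_i^T$, $i\le N$, and additional rows $\nu_e^T$, $e\in\mathcal B$. Define symmetric matrices $\hat S$ and $Q$ of order $N+|\mathcal B|$ by

$$\hat S[\hat V]=S[V]+\sum_{e\in\mathcal B}q_e\|v_e-\beta_e\nu_e\|^2,\qquad Q[\hat V]=\sum_{e\in\mathcal B}\|v_e-\beta_e\nu_e\|^2.$$

Since $q_e\beta_e=\alpha_e$, the large coefficients cancel:

$$\hat S[\hat V]=\sum_{e\notin\mathcal B}(1-q_e)\|v_e\|^2+\sum_{e\in\mathcal B}\big(\|v_e\|^2-2\alpha_ev_e^T\nu_e+\alpha_e\beta_e\|\nu_e\|^2\big). \tag{2.4}$$

When $\hat V$ has $p$ columns, we also put

$$J(\hat V)=\sum_{e\notin\mathcal B}(u_e^Tv_e)^2+\sum_{e\in\mathcal B}(u_e^T\nu_e)^2.$$

Extend $X$, $Z$ and $\mathbf 1$ to $\hat X$, $\hat Z$ and $\hat{\mathbf 1}$ by the additional rows $h_eu_e^T$, $h_e(u'_e)^T$ and $0$, respectively.

**Lemma 2.2**

*(a) Both $\hat S$ and $Q$ annihilate $\hat X$ and $\hat{\mathbf 1}$.*

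*(b) $\hat S[\hat Z]\le f(Z)-f(X)$.*

*(c) Every $\hat V$ with $p$ columns satisfies*
$$0\le\hat S[\hat V]+2J(\hat V)+\sum_{e\in\mathcal B}\big(u_e^T(v_e-\beta_e\nu_e)\big)^2.$$

**Proof.** (a) Use $SX=0$, $S\mathbf 1=0$ and $x_e=\beta_eh_eu_e$.

(b) The identity $S[X]=0$ says that $\sum_e r_e^2=\sum_e d_er_e$. Therefore
$$f(Z)-f(X)=\sum_e(s_e^2-2d_es_e+d_er_e).$$
For $e\in\mathcal B$, this summand equals the corresponding summand of (2.4) at $\hat Z$. For $e\notin\mathcal B$, it exceeds it by $q_e(s_e-r_e)^2$.

(c) For $e\in\mathcal B$, put $a=u_e^T(v_e-\beta_e\nu_e)$ and $b=u_e^T\nu_e$. Then
$$q_e(u_e^Tv_e)^2=q_ea^2+2\alpha_eab+\alpha_e\beta_eb^2\le q_e\|v_e-\beta_e\nu_e\|^2+a^2+2b^2.$$
Substitute this in (2.1), and use $q_e\le2$ for the other pairs. □

By (b), it suffices to prove that $\hat S[\hat Z]$ is almost nonnegative.

## 3 A Detour: The Energy of a Matrix

### 3.1 Definition and Basic Properties

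An index set is *labelled* if each index $\iota$ carries a label $i(\iota)\in\{1,\dots,N\}$. The set $\{1,\dots,N\}$ has its natural labels, and copies of a labelled set inherit its labels. For a square matrix on a labelled set, define the *energy* $E(A)\ge0$ by

$$E(A)^2=\sum_{\iota,\kappa}\rho_{i(\iota)i(\kappa)}^2A_{\iota\kappa}^2,\qquad\rho_{ii}=0.$$

This is a seminorm, and it does not increase when we pass to a principal block.

Let $\Phi_1,\dots,\Phi_{p+n}$ be the diagonal matrices whose entries at $\iota$ are the coordinates of $(x_{i(\iota)},z_{i(\iota)})$. Then $E(A)^2=\sum_\mu\|\Phi_\mu A-A\Phi_\mu\|^2$. If $A$ is symmetric, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $y_i$, every real function $\varphi$ therefore satisfies

$$E(\varphi(A))^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda_j)\big)^2\sum_\mu(y_i^T\Phi_\mu y_j)^2. \tag{3.1}$$

Part (a) of the next lemma is where we use the fact that all pairs are measured. Parts (b) and (c) are forms of classical Hilbert–Schmidt inequalities [2, 14].

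**Lemma 3.1** *All matrices below are symmetric.*

*(a) If $T$ has order $N$ and $T\mathbf 1=0$, then $|T[X]-T[Z]|\le\sqrt2\,E(T)$.*

*(b) $E(|A|)\le E(A)$.*

*(c) $E\big((\sum_jA_j^2)^{1/2}\big)^2\le2\sum_jE(A_j)^2$.*

**Proof.** (a) We have $T[X]-T[Z]=-\sum_{i<j}T_{ij}(r_{ij}^2-s_{ij}^2)$ and $|r_e^2-s_e^2|\le\sqrt2\rho_e|r_e-s_e|$. Apply the Cauchy–Schwarz inequality and (2.3).

(b) This follows from (3.1).

(c) Apply (b) to $\begin{pmatrix}0&F\\F^T&0\end{pmatrix}$, where $F=(A_1,A_2,\dots)$. The upper left block of its modulus is $(FF^T)^{1/2}$. □

### 3.2 A Stable Rank-One Decomposition

The next lemma splits a matrix into rank-one pieces that can be modified independently while the energy stays under control. It uses a dyadic partition of the spectrum, in the manner of Littlewood–Paley theory.

**Lemma 3.2** *Let $A$ be symmetric on a labelled set that contains $m$ specified copies of $\{1,\dots,N\}$. There are finitely many vectors $b_\iota$ and signs such that*
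$$A=\sum_\iota\pm b_\iota b_\iota^T,\qquad|A|=\sum_\iota b_\iota b_\iota^T,$$
*with the following property. Let the columns of $B_\iota\in\mathbb R^{N\times m}$ be the restrictions of $b_\iota$ to the specified copies. Then, for arbitrary orthogonal projectors $P_\iota$ of order $m$,*
$$E\Big(\sum_\iota B_\iota P_\iota B_\iota^T\Big)\le20\sqrt m\,E(A).$$

**Proof.** For $j\in\mathbb Z$, define
$$\varphi_j(\lambda)=\sqrt\lambda\,\cos\Big(\frac\pi2(\log_2\lambda-j)\Big)\quad\text{for }2^{j-1}\le\lambda\le2^{j+1},$$
and $\varphi_j=0$ elsewhere on $\mathbb R$. Inside each dyadic interval, two of these functions are nonzero, and their angles differ by $\pi/2$. Hence, for $\lambda>0$,
$$\sum_j\varphi_j(\lambda)^2=\lambda,\qquad\sum_j2^{-j}\varphi_j(\lambda)^2\le2,$$
and, away from the powers of two,
$$\sum_j2^j\varphi_j'(\lambda)^2\le2\Big(\frac14+\frac{\pi^2}{4\ln^22}\Big)<11.$$
The continuous curve $\lambda\mapsto(2^{j/2}\varphi_j(\lambda))_j$ is thus $\sqrt{11}$-Lipschitz from $\mathbb R$ to $\ell^2$. With $H_j=\varphi_j(A)$, these bounds and (3.1) give

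$$\sum_j2^{-j}H_j^2\preceq2I,\qquad\sum_j2^jE(H_j)^2\le11E(A)^2. \tag{3.2}$$

Take as the vectors $b_\iota$ the columns of the nonzero matrices $\varphi_j(A)$, with sign $+$, and those of the nonzero matrices $\varphi_j(-A)$, with sign $-$. Both decompositions follow.

Let $T$ be the part of $\sum_\iota B_\iota P_\iota B_\iota^T$ with sign $+$, and let $H_{jg}$ consist of the rows of $H_j$ in the $g$th copy. Then
$$T=\sum_{j,g,g'}H_{jg}\Delta_{jgg'}H_{jg'}^T,$$
where the diagonal matrix $\Delta_{jgg'}$ lists the $(g,g')$ entries of the projectors attached to the columns of $H_j$.

Diagonal matrices commute with $\Phi=\Phi_\mu$. Hence $\Phi T-T\Phi=Y-Y^T$, where
$$Y=\sum_{g'}\sum_jY_{jg'}H_{jg'}^T,\qquad Y_{jg'}=\sum_g(\Phi H_{jg}-H_{jg}\Phi)\Delta_{jgg'}.$$
Since projectors are contractions, $\sum_{g'}\|Y_{jg'}\|^2\le\|\Phi H_j-H_j\Phi\|^2$. Also, $H_{jg'}^T$ is a block of columns of $H_j$. The first inequality in (3.2) now yields
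$$\|Y\|^2\le m\sum_{g'}\Big\|\sum_jY_{jg'}H_j\Big\|^2\le2m\sum_{j,g'}2^j\|Y_{jg'}\|^2\le2m\sum_j2^j\|\Phi H_j-H_j\Phi\|^2.$$
Summing over $\mu$ gives $E(T)^2\le88mE(A)^2$. The part with sign $-$ obeys the same bound, and $2\sqrt{88}<20$. □

### 3.3 Choosing a Good Set of Coordinates

**Lemma 3.3** *Let $m,L$ be positive integers with $p\ge mL$. There is a set $I$ of $m$ coordinates with the following properties.*

*(a) $T[X_I]\lesssim L^{-1/2}E(T)$ for every $T\succeq0$ of order $N$ with $T\mathbf 1=0$ and $TZ=0$.*

*(b) $\sum_{e\in\mathcal B}h_e^2\|u_{e,I}\|^2\lesssim L^{-1}$, where $u_{e,I}$ is the restriction of $u_e$ to $I$.*

**Proof.** Take disjoint sets $I_1,\dots,I_L$ of $m$ coordinates. Let $\gamma_j$ be the maximum of $T[X_{I_j}]$ over the matrices in (a) with $E(T)\le1$. The maximum exists because $E$ is a norm on symmetric matrices that annihilate $\mathbf 1$.

Let $T_j$ be $\gamma_j$ times a maximizer, and put $T=(\sum_jT_j^2)^{1/2}$. Then $T\succeq T_j$ for every $j$, and $T$ annihilates $\mathbf 1$ and $Z$. By Lemma 3.1(a) and (c),
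$$\sum_j\gamma_j^2=\sum_jT_j[X_{I_j}]\le T[X]\le\sqrt2\,E(T)\le2\Big(\sum_j\gamma_j^2\Big)^{1/2}.$$
Thus $\sum_j\gamma_j^2\le4$. By (2.3), some $j$ satisfies
$$\gamma_j^2+\sum_{e\in\mathcal B}h_e^2\|u_{e,I_j}\|^2\le32/L.\qquad\square$$

## 4 Near-Optimality of Second-Order Stationary Points

Fix $m$, $L$ and $I$ as in Lemma 3.3. Throughout this section, $l$ ranges over $\{1,\dots,n\}$ and $g$ over $I$.

We shall apply Lemma 2.2(c) to directions $\hat Z^{(l)}\delta_g^T-U_{lg}$. The correction $U_{lg}$ must make $J$ small while hardly changing the value of $\hat S$. We obtain it from a linear least squares problem, whose penalty matrix is constructed first.

### 4.1 A Change of Coordinates

Many short pairs can share an endpoint, and their variables can then act together on that point. The following coordinates absorb this effect. They depend on parameters $t=(t_{lg,e})$, $e\in\mathcal B$, which will be chosen in Section 4.2. If $\mathcal B$ is empty, there are no parameters and the change of coordinates is the identity.

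Put
$$|t_e|^2=\frac1m\sum_{l,g}t_{lg,e}^2,\qquad\lambda_e=(1+|t_e|)^{-1/2},\qquad\Lambda=\operatorname{Diag}(\lambda_e).$$
Let $D_{lg}$ be the diagonal matrix of order $N+|\mathcal B|$ with entries $0$ on $\{1,\dots,N\}$ and $t_{lg,e}$ on $\mathcal B$.

**Lemma 4.1** *There are a labelled set $\mathcal A$, independent of $t$, and a matrix $W\in\mathbb R^{\mathcal B\times\mathcal A}$ of full row rank, continuous in $t$, with the following properties. Let $\Pi=\operatorname{Diag}(I_N,\Lambda W)$, and put $\tilde S=\Pi^T\hat S\Pi$, $\tilde Q=\Pi^TQ\Pi$ and $\tilde D_{lg}=\Pi^TD_{lg}\Pi$. Then*

*(a) $E(\tilde S)^2+E(\tilde Q)^2+\frac1m\sum_{l,g}E(\tilde D_{lg})^2\lesssim1$;*

*(b) $\big(\tilde S^2+\tilde Q^2+\frac1m\sum_{l,g}\tilde D_{lg}^2\big)_{\mathcal A\mathcal A}\preceq6(W^TW)^2$.*

**Proof.** Let $F$ have the columns $c_e$, $e\in\mathcal B$. For any $W$, each of the matrices $\tilde S$, $\tilde Q$ and $m^{-1/2}\tilde D_{lg}$ has the form

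$$\begin{pmatrix}A_0&F\Theta W\\W^T\Theta F^T&W^T\Theta'W\end{pmatrix}, \tag{4.1}$$

with $\Theta,\Theta'$ diagonal. Their entries $(\Theta_e,\Theta_e')$ are, respectively,
$$(-\lambda_e\alpha_e,\ \lambda_e^2\alpha_e\beta_e),\qquad(-\lambda_e\beta_e,\ \lambda_e^2\beta_e^2),\qquad(0,\ m^{-1/2}\lambda_e^2t_{lg,e}).$$
Collect all these entries for a given $e$ in one vector, and divide it by $\sqrt6$ to obtain $\theta_e$. Since $\alpha_e+\beta_e=1$ and $\lambda_e^2|t_e|\le1$, we have $\|\theta_e\|^2\le1/2$.

Define
$$\Gamma_{ee'}=\theta_e^T\theta_{e'},\qquad K_{ee'}=\frac1{1-\Gamma_{ee'}}.$$
The geometric series and the Schur product theorem give $K\succeq\mathbf 1\mathbf 1^T$. Moreover, $K_{ee}\le2$ and $\Gamma\circ K=K-\mathbf 1\mathbf 1^T$.

Let $K_{e'}$ be the diagonal matrix formed from column $e'$ of $K^{1/2}$, and set
$$W=\big(I,\ (K_{e'}F^T)_{e'\in\mathcal B}\big).$$
Label column $e$ of the identity block by an endpoint of $e$. Label column $i$ of every other block by $i$. Then $W$ is continuous in $t$, has full row rank, and satisfies
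$$WW^T=I+K\circ(F^TF)\succeq F^TF.$$

(a) The row $w_e^T$ of $W$ is supported on indices labelled by the endpoints of $e$, and $\|w_e\|^2=1+2K_{ee}\le5$. Extending vectors by zero, we can write (4.1) as $A_0$ plus
$$\sum_{e\in\mathcal B}\big(\Theta_e(c_ew_e^T+w_ec_e^T)+\Theta_e'w_ew_e^T\big).$$
An entry with distinct labels $i,j$ receives a contribution only from $e=\{i,j\}$. The squared energy of this sum is therefore $\lesssim\sum_{e\in\mathcal B}\rho_e^2(\Theta_e^2+\Theta_e'^2)$. By (2.3), the total over all the matrices is $\lesssim1$.

The block $A_0$ vanishes for $\tilde D_{lg}$. For $\tilde S$ and $\tilde Q$ it satisfies
$$E(A_0)^2\le2\sum_{e\notin\mathcal B}(1-q_e)^2\rho_e^2+2\sum_{e\in\mathcal B}\rho_e^2\le10f(X)+56.$$

(b) The matrix (4.1) maps $(0,\xi)$ to $(F\Theta W\xi,\ W^T\Theta'W\xi)$. Since $F^TF\preceq WW^T$, the sum of the squared norms of these images is at most $6(\Gamma\circ WW^T)[W\xi]$. Finally,
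$$\Gamma\circ WW^T=\Gamma\circ I+K\circ(F^TF)-F^TF\preceq WW^T,$$
and $(WW^T)[W\xi]=\|W^TW\xi\|^2$. □

Let $\Pi^+=\Pi^T(\Pi\Pi^T)^{-1}$, and define
$$\tilde M=(\tilde S^2+\tilde Q^2)^{1/2},\qquad M=(\Pi^+)^T\tilde M\Pi^+.$$
Since $\tilde M$ vanishes on $\ker\Pi$, we have $\Pi^TM\Pi=\tilde M$. The matrix $M$ is continuous in $t$. Monotonicity of the square root and Lemma 3.1(c) give

$$M\succeq\pm\hat S,\qquad M\succeq Q,\qquad\ker M=\ker\hat S\cap\ker Q,\qquad E(\tilde M)\lesssim1. \tag{4.2}$$

In particular, $M$ annihilates $\hat X$ and $\hat{\mathbf 1}$.

### 4.2 The Least Squares Subproblem

For each $l,g$, consider

$$a_{lg}=\min_U\ \big\{J(\hat Z^{(l)}\delta_g^T-U)+M[U]\big\}. \tag{4.3}$$

Let $U_{lg}$ be the minimizer of least norm, and put $\hat V_{lg}=\hat Z^{(l)}\delta_g^T-U_{lg}$. Denote the pair differences and additional rows of $\hat V_{lg}$ by $v_{lg,e}$ and $\nu_{lg,e}$.

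**Lemma 4.2** *The parameters can be chosen so that $t_{lg,e}=u_e^T\nu_{lg,e}/h_e$ for all $l,g$ and all $e\in\mathcal B$.*

**Proof.** The positive semidefinite form $J(U)+M[U]$ is continuous in $t$. By (4.2), its kernel does not depend on $t$. Its pseudoinverse, and hence $U_{lg}$, is therefore continuous in $t$.

The map $t\mapsto(u_e^T\nu_{lg,e}/h_e)$ is thus continuous. Comparison with $U=0$ gives
$$\sum_{e\in\mathcal B}(u_e^T\nu_{lg,e})^2\le a_{lg}\le J(\hat Z^{(l)}\delta_g^T),$$
so its range is bounded. Brouwer's fixed point theorem applies. □

Fix this choice of $t$, and define
$$T_{lg}=\sum_{e\notin\mathcal B}\frac{u_e^Tv_{lg,e}}{r_e}\,c_ec_e^T+D_{lg},$$
where $c_e$ is extended by zero. Then $T_{lg}\hat{\mathbf 1}=0$ and $\nabla J(\hat V_{lg})=2T_{lg}\hat X$. The optimality condition for (4.3) gives

$$T_{lg}\hat X=MU_{lg},\qquad a_{lg}=(\hat Z^{(l)})^TT_{lg}\hat X^{(g)}. \tag{4.4}$$

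The second identity follows by taking the inner product of the first with $\hat V_{lg}+U_{lg}$. Put
$$a_l=\frac1m\sum_ga_{lg},\qquad a=\sum_la_l,\qquad\kappa=1+\sqrt a.$$

We now pass to the new coordinates. Let $\tilde T_{lg}=\Pi^TT_{lg}\Pi$ and $\tilde U_{lg}=\Pi^+U_{lg}$, and write
$$\tilde X=\Pi^+\hat X=\begin{pmatrix}X\\X'\end{pmatrix},\qquad\tilde Z=\Pi^+\hat Z=\begin{pmatrix}Z\\Z'\end{pmatrix}.$$
The identities (4.4) hold with tildes, and $\tilde M\tilde X=0$. Both $\tilde M$ and $\tilde T_{lg}$ annihilate $(\mathbf 1,0)$.

The first term of $T_{lg}$ has squared energy at most $10a_{lg}$. By Lemma 4.1(a),

$$\frac1m\sum_gE(\tilde T_{lg})^2\lesssim\kappa^2. \tag{4.5}$$

Lemma 4.2 gives $\sum_{e\in\mathcal B}h_e^2|t_e|^2\le a$. Together with the Cauchy–Schwarz inequality, (2.3) and Lemma 3.3(b), this yields

$$\begin{aligned}\|WX'\|^2=\|WZ'\|^2&=\sum_{e\in\mathcal B}(1+|t_e|)h_e^2\lesssim\kappa,\\ \|WX'_I\|^2&=\sum_{e\in\mathcal B}(1+|t_e|)h_e^2\|u_{e,I}\|^2\lesssim\kappa L^{-1/2}.\end{aligned} \tag{4.6}$$

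**Lemma 4.3** *Let $R\succeq0$ be indexed by $\{1,\dots,N\}\cup\mathcal A$. Suppose that $R$ annihilates $(\mathbf 1,0)$ and that $R_{\mathcal A\mathcal A}\preceq\sqrt6\,W^TW$. Then*
$$R[\tilde Z]\lesssim R[\tilde X]+E(R)+\kappa.$$
*In particular, $M[\hat Z]\lesssim\kappa$.*

**Proof.** Let $R^\circ$ be the leading block of order $N$. Positive semidefiniteness gives
$$R[\tilde Z]\le2R^\circ[Z]+2R_{\mathcal A\mathcal A}[Z'],\qquad R^\circ[X]\le2R[\tilde X]+2R_{\mathcal A\mathcal A}[X'].$$
Combine these inequalities with Lemma 3.1(a) for $R^\circ$ and with (4.6). The matrix $R=\tilde M$ satisfies the hypotheses by (1.3) and Lemma 4.1(b), which proves the last claim. □

### 4.3 The Key Estimate

By (4.4), $a_l$ is an average of $m$ terms. We shall express it through traces of $m\times m$ matrices that nearly have rank $n$. Such traces are small when $m$ is much larger than $n$.

**Proposition 4.1** *There is an absolute constant $C_1\ge1$ such that, if $m\ge C_1n^2$ and $L\ge m^5/n^4$, then $a\lesssim n^2/m$.*

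**Proof.** Fix $l$ for which $a_l$ is largest. Write $\bar a=a_l$ and $\tilde z=\tilde Z^{(l)}$, and omit the index $l$ elsewhere.

*Step 1: an auxiliary matrix.* Consider block matrices with blocks indexed by $\{0\}\cup I$. Let
$$\mathbf M=\operatorname{Diag}(\tilde M,\ m^{-1/2}\tilde M,\dots,m^{-1/2}\tilde M).$$
Let $\mathbf T$ have the block $m^{-1/2}\tilde T_g$ in positions $(0,g)$ and $(g,0)$, and zeros elsewhere. Define
$$A=\begin{pmatrix}0&\mathbf M\\\mathbf M&\mathbf T\end{pmatrix}.$$
By (4.2) and (4.5), $E(A)\lesssim\kappa$.

Let $\mathbf R$ be the lower right block of $|A|$, and let $R_0$ and $R_g$, $g\in I$, be the diagonal blocks of $\mathbf R$. By Lemma 3.1(b), $E(R_0)\lesssim\kappa$. The matrix $A$ annihilates the vector $(\mathbf 1,0)$ placed in any one block, and so does $|A|$.

*Step 2: bounds on $\mathbf R$.* By (1.3), the upper left block of $|A|$ is at most $\mathbf M$. Suppose that $\mathbf MY=0$ and $\mathbf TY=\mathbf MY'$. Then $A$, and hence $|A|^{1/2}$, annihilates $\binom{-Y'}{Y}$. It follows that
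$$\mathbf R[Y]\le\mathbf M[Y'].$$

By (4.4), this applies in two ways. First, let $Y$ have $\tilde X$ in block $0$, and let $Y'$ have $\tilde U_g$ in each block $g$. Second, let $Y$ have $\tilde X$ in one block $g$, and let $Y'$ have $m^{-1/2}\tilde U_g$ in block $0$. All other blocks are zero. Since $\tilde M[\tilde U_g]\le a_{lg}$, we obtain

$$R_0[\tilde X]\le\sqrt m\,\bar a,\qquad\sum_gR_g[\tilde X]\le\bar a. \tag{4.7}$$

The lower right block of $A^2$ is $\mathbf M^2+\mathbf T^2$. Its block $(0,0)$ and the sum of its blocks $(g,g)$ both equal
$$\tilde S^2+\tilde Q^2+\frac1m\sum_g\tilde T_g^2.$$
The matrices $\tilde T_g$ and $\tilde D_g$ have the same columns in $\mathcal A$. Hence Lemma 4.1(b) and (1.3) give

$$(R_0)_{\mathcal A\mathcal A}\preceq\sqrt6\,W^TW,\qquad\sum_g(R_g)_{\mathcal A\mathcal A}\preceq\sqrt{6m}\,W^TW. \tag{4.8}$$

Lemma 4.3 now shows that

$$R_0[\tilde z]\le R_0[\tilde Z]\lesssim\sqrt m\,\bar a+\kappa. \tag{4.9}$$

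*Step 3: the rank-one decomposition.* Apply Lemma 3.2 to $A$, specifying the copies of $\{1,\dots,N\}$ in the blocks $g\in I$ of the lower half. Let $b_\iota^0$ be block $0$ of the lower half of $b_\iota$. Arrange the other $m$ blocks of that half as the columns of
$$\tilde B_\iota=\begin{pmatrix}B_\iota\\B'_\iota\end{pmatrix},\qquad B_\iota\in\mathbb R^{N\times m}.$$
By (4.4),
$$\sqrt m\,\bar a=\sum_gm^{-1/2}\tilde z^T\tilde T_g\tilde X^{(g)}=\sum_\iota\pm(\tilde z^Tb_\iota^0)\operatorname{Tr}(\tilde B_\iota^T\tilde X_I).$$
Therefore

$$m\bar a^2\le R_0[\tilde z]\sum_\iota\big(\operatorname{Tr}\tilde B_\iota^T\tilde X_I\big)^2. \tag{4.10}$$

*Step 4: the traces.* Let $P_\iota$ project $\mathbb R^m$ onto the orthogonal complement of the columns of $B_\iota^TZ$. The complementary projector $P_\iota^\perp$ has rank at most $n$. Write
$$\tilde B_\iota^T\tilde X_I=P_\iota^\perp\tilde B_\iota^T\tilde X_I+P_\iota B_\iota^TX_I+P_\iota(B'_\iota)^TX'_I.$$
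Every square matrix satisfies $(\operatorname{Tr}Y)^2\le\operatorname{rank}(Y)\|Y\|^2$. With $T=\sum_\iota B_\iota P_\iota B_\iota^T$, we get
$$\sum_\iota\big(\operatorname{Tr}\tilde B_\iota^T\tilde X_I\big)^2\le3n\sum_gR_g[\tilde X]+3m\,T[X_I]+3m\sum_g(R_g)_{\mathcal A\mathcal A}[X'_I].$$

The first term is at most $3n\bar a$ by (4.7).

For the second term, $T\succeq0$ and $TZ=0$ by construction. Also $T\mathbf 1=0$, because each $b_\iota$ is orthogonal to $\ker A$. Lemmas 3.2 and 3.3(a) bound this term by a constant times $m^{3/2}\kappa L^{-1/2}$.

The third term has the same bound, by (4.6) and (4.8).

*Step 5: conclusion.* Our assumption on $L$ gives $m^{3/2}L^{-1/2}\le n^2/m$. Thus (4.9) and (4.10) imply
$$m\bar a^2\lesssim(\sqrt m\,\bar a+\kappa)(n\bar a+\kappa n^2/m).$$
Since $\kappa\le2+n\bar a$ and $n^2\le m$, this reduces to
$$m\bar a^2\le C_2(\sqrt m\,\bar a+1)(n\bar a+n^2/m)$$
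for an absolute constant $C_2\ge1$.

Put $y=m\bar a/n$ and $C_1=4C_2^2$. Then $n/\sqrt m\le1/(2C_2)$, and the last inequality gives
$$y^2\le(y/2+C_2)(y+1).$$
Hence $y\lesssim1$, and $a\le n\bar a\lesssim n^2/m$. □

### 4.4 The Main Theorem

**Theorem 4.1 (Near-Optimality of Second-Order Stationary Points)** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $n\ge1$ and $0<\varepsilon\le1$, and let the numbers $d_{ij}>0$, $1\le i<j\le N$, be arbitrary. If $p\ge Cn^8\varepsilon^{-12}$, then every second-order stationary point $X$ of $(\mathrm{ML}_p)$, and in particular every local minimizer, satisfies*
$$f(X)\le(1+\varepsilon)f_n^*.$$

**Proof.** Let $Z$ solve $(\mathrm{ML}_n)$, and normalize as in (2.2). Suppose for the moment that $m$ and $L$ satisfy the hypotheses of Proposition 4.1 and that $p\ge mL$.

We apply Lemma 2.2(c) to $\hat V_{lg}$ and bound its three terms. Since $-M\preceq\hat S\preceq M$,
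$$\hat S[\hat V_{lg}]\le\hat S[\hat Z^{(l)}]+2\big(M[\hat Z^{(l)}]\,a_{lg}\big)^{1/2}+a_{lg}.$$
The second term is at most $2a_{lg}$. Since $Q[U_{lg}]\le M[U_{lg}]\le a_{lg}$, the third term is at most
$$2\sum_{e\in\mathcal B}(s_e-r_e)^2(u'_{e,l})^2u_{e,g}^2+2a_{lg}.$$

Sum over $l$ and average over $g$. The Cauchy–Schwarz inequality and (2.3) give
$$0\le\hat S[\hat Z]+2\big(M[\hat Z]\,a\big)^{1/2}+5a+\frac4m.$$
Now use Lemma 2.2(b), Lemma 4.3 and Proposition 4.1, and undo the normalization. For an absolute constant $C_3$,
$$f(X)-f(Z)\le C_3\frac n{\sqrt m}\big(f(X)+f(Z)\big).$$

Choose
$$m=\big\lceil\max\{C_1,9C_3^2\}\,n^2\varepsilon^{-2}\big\rceil,\qquad L=\lceil m^5/n^4\rceil.$$
Then $mL\lesssim n^8\varepsilon^{-12}$, so $p\ge mL$ when $C$ is large enough. We conclude that
$$f(X)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,f(Z)\le(1+\varepsilon)f_n^*.\qquad\square$$

**Corollary 4.1 (Exact and Stable Recovery)** *Let the data be given by (1.1), and let $p\ge Cn^8$. Every second-order stationary point $X$ of $(\mathrm{ML}_p)$ satisfies*
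$$\sum_{i<j}\big(\|x_i-x_j\|-\|z_i-z_j\|\big)^2\le6\sum_{i<j}\epsilon_{ij}^2.$$
*For exact data, $X$ is a global minimizer and is congruent to the true configuration.*

**Proof.** Theorem 4.1 with $\varepsilon=1$ gives $f(X)\le2f_n^*\le2\sum_{i<j}\epsilon_{ij}^2$. Apply the triangle inequality, noting that $(1+\sqrt2)^2<6$. □

## 5 A Damped Fixed Point Algorithm

The network version of the SFP scheme, with a damping parameter $\omega\in(0,1)$, is as follows.

**Algorithm Damped SFP:**
$$x_i^{k+1}=(1-\omega)x_i^k+\frac\omega N\Big\{\sum_{j=1}^Nx_j^k+\sum_{j\ne i}d_{ij}\frac{x_i^k-x_j^k}{\|x_i^k-x_j^k\|}\Big\},\qquad i=1,\dots,N. \tag{5.1}$$

Equivalently, $X^{k+1}=G(X^k)$, where $G(X)=X-\frac\omega{2N}\nabla f(X)$. An iteration costs $O(N^2p)$ operations, which for fixed $p$ is linear in the number of measurements.

The analysis follows the standard arguments of [1, 16]. An additional volume argument excludes the points of nonsmoothness.

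**Theorem 5.1 (Convergence of the Damped SFP Method)** *Let all $d_{ij}$ be positive, and let $p\ge2$ and $\omega\in(0,1)$. For Lebesgue almost every $X^0\in\mathbb R^{N\times p}$:*

*(a) the sequence (5.1) is well defined;*

*(b) it converges to a point $X^*$;*

*(c) the point $X^*$ is second-order stationary.*

*Consequently, if $0<\varepsilon\le1$ and $p\ge Cn^8\varepsilon^{-12}$, then $f(X^*)\le(1+\varepsilon)f_n^*$.*

**Proof.** The scheme commutes with translations and preserves the centroid, so we work in the space of configurations with $\sum_ix_i=0$. There,
$$f(X)=N\|X\|^2-2\psi(X)+\sum_ed_e^2,\qquad G(X)=(1-\omega)X+\frac\omega N\nabla\psi(X),$$
where $\psi(X)=\sum_ed_e\|x_e\|$ is convex. Let $\mathcal D$ be the open set of configurations with distinct rows. Its complement is a null set.

(a) Convexity of $\psi$ gives $\|G(X)-G(Y)\|\ge(1-\omega)\|X-Y\|$ on $\mathcal D$. Thus $G$ is injective with a Lipschitz inverse, and preimages of null sets are null. Almost every orbit therefore remains in $\mathcal D$.

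(b) Convexity also gives
$$f(Y)\le f(X)+\operatorname{Tr}\big(\nabla f(X)^T(Y-X)\big)+N\|Y-X\|^2.$$
Hence

$$f(X^k)-f(X^{k+1})\ge\frac\omega{4N}\|\nabla f(X^k)\|^2=\frac12\|\nabla f(X^k)\|\,\|X^{k+1}-X^k\|. \tag{5.2}$$

The level sets of $f$ are bounded, so the sequence has a limit point $X^*$. Also $\nabla f(X^k)\to0$, so $0$ is a limiting subgradient of $f$ at $X^*$.

The function $f$ is continuous and semialgebraic. By the nonsmooth Łojasiewicz inequality [6], there are $c>0$ and $\gamma\in[0,1)$ such that
$$|f(X)-f(X^*)|^\gamma\le c\|\nabla f(X)\|$$
for all $X\in\mathcal D$ near $X^*$ with $f(X)\ne f(X^*)$.

Put $\Delta_k=f(X^k)-f(X^*)$. If some $\Delta_k$ vanishes, the sequence is eventually constant. Otherwise, whenever $X^k$ is near $X^*$, (5.2) and concavity give
$$\|X^{k+1}-X^k\|\le\frac{2c}{1-\gamma}\big(\Delta_k^{1-\gamma}-\Delta_{k+1}^{1-\gamma}\big).$$
Sum this inequality from an iterate sufficiently close to $X^*$. The sequence then stays in the neighborhood and has finite length, so it converges to $X^*$.

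(c) Let $X^*$ be a possible limit that is not second-order stationary. We show that it has an open neighborhood $\mathcal U$ for which the set $\Sigma$ of points whose whole orbit lies in $\mathcal U\cap\mathcal D$ is null.

Suppose first that $X^*\in\mathcal D$. Then $X^*$ is a fixed point of the local diffeomorphism $G$, and the derivative $G'(X^*)$ has an eigenvalue greater than one. By the center-stable manifold theorem [19, Theorem III.7], for small $\mathcal U$ the set $\Sigma$ lies in a $C^1$ submanifold of positive codimension.

Suppose next that $x_e^*=0$ for some pair $e$. On $\mathcal D$ we have $G'(X)\succeq(1-\omega)I$. Testing on $c_ey^T$, with $y$ a unit vector orthogonal to $x_e$, shows that the largest eigenvalue of $G'(X)$ is at least $2\omega d_e/(N\|x_e\|)$. Hence $\det G'\ge2$ on $\mathcal U\cap\mathcal D$ for a small bounded $\mathcal U$. The set $\Sigma$ is Borel, $G(\Sigma)\subseteq\Sigma$, and $G$ is injective. Therefore
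$$\operatorname{vol}\Sigma\ge\operatorname{vol}G(\Sigma)\ge2\operatorname{vol}\Sigma,$$
and $\Sigma$ is null.

Countably many of these neighborhoods cover all such limits. An orbit converging to one of them eventually enters one of the corresponding sets $\Sigma$. By the argument in (a), the starting points of these orbits form a null set.

The last assertion follows from Theorem 4.1. □

**Remark 5.1** The smallest dimension that gives exact recovery is not determined here. Example 2.1 shows that $p=n$ can fail, and Corollary 4.1 shows that $p\ge Cn^8$ suffices. We do not know whether $p=n+1$ suffices for the ML criterion, as it does for the squared criterion [21].

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 81:89–96, 1981.

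[3] A. Bakshi, V. Cohen-Addad, S. B. Hopkins, R. Jayaram, and S. Lattanzi. Metric embeddings beyond bi-Lipschitz distortion via Sherali–Adams. arXiv:2311.17840.

[4] Y. Bartal, N. Fandina, and O. Neiman. Dimensionality reduction: theoretical perspective on practical measures. In *Proc. NeurIPS*, 2019.

[5] A. Beck, M. Teboulle, and Z. Chikishev. Iterative minimization schemes for solving the single source localization problem. *SIAM J. Optim.*, 19:1397–1416, 2008.

[6] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17:1205–1223, 2007.

[7] R. Connelly. Rigidity and energy. *Invent. Math.*, 66:11–33, 1982.

[8] C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.

[9] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. *Math. Programming*, 2026. arXiv:2507.15662.

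[10] J. de Leeuw. Applications of convex analysis to multidimensional scaling. In *Recent Developments in Statistics*. North-Holland, 1977.

[11] J. de Leeuw. Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, 49:111–113, 1984.

[12] J. de Leeuw. Global minima by penalized full-dimensional scaling. arXiv:2407.16645, 2024.

[13] E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, and J. Urschel. Multidimensional scaling: approximation and complexity. In *Proc. ICML*, 2021.

[14] F. Kittaneh. On Lipschitz functions of normal operators. *Proc. Amer. Math. Soc.*, 94:416–418, 1985.

[15] J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 29:1–27, 1964.

[16] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *Proc. COLT*, 2016.

[17] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey. A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem. *J. Global Optim.*, 69:889–909, 2017.

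[18] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 34, 2024.

[19] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[20] M. W. Trosset and R. Mathar. On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling. In *Proc. Statistical Computing Section, American Statistical Association*, 1997.

[21] L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531, 2026.
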